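\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{A Short Proof of the Regret Bound for Safe Switching\\ in LQR with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an externally forced switched system, the controller is told which mode comes next and must choose a feedback gain and a dwell time. Chekan and Langbort proposed an algorithm that learns both from data, and stated a regret bound of $\mathcal{O}(|\M|\sqrt{n})$ for $n$ switches among $|\M|$ modes. We give a short, self-contained proof, with the sharper rate $\sqrt{|\M|n}$ up to logarithmic factors, for an admissible choice of the algorithm's regularization parameter. The proof rests on one estimate: the solutions of the algorithm's semidefinite programs stay close to the Riccati solutions. The bound requires that the learner and the benchmark be charged in the same way. If realized costs are instead compared with stationary costs, as in the original analysis, a scalar example shows that the regret is linear.
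\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{egret} guarantees for learning a single Linear Quadratic Regulator (LQR) are by now well understood \cite{AS,CKM,MTR,SF}. Less is known for switched plants, where rapid switching among stable modes can cause instability and the controller must also learn how long to wait. Chekan and Langbort \cite{CL} study this problem when an external entity reveals the modes one at a time. Their Safe and Fast Switching Algorithm (SFSA) obtains a gain and a dwell time from a relaxed semidefinite program (SDP). Their main result \cite[Theorem~4]{CL} bounds its regret by $\mathcal{O}(|\M|\sqrt n)$, with logarithmic factors absorbed in the analysis.

The statement needs some care. The benchmark pays, for each epoch, its dwell time multiplied by the stationary cost of its gain. The learner can be charged in the same way, which is how \cite[Section~III]{CL} evaluates an epoch. It can also be charged its realized stage costs, as in \cite[Section~VI]{CL}. We prove the theorem under the first reading and show that it is false under the second. The original argument does not establish either one: it uses the claim that the whole run lasts $\mathcal{O}(|\M|\sqrt n)$ steps \cite[Theorem~3(b)]{CL}, whereas each of the $n$ epochs takes at least one step. The results are the following.
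\begin{itemize}
\item Under the assumptions and initial accuracy of \cite{CL}, and against its benchmark, SFSA has regret $\tilde{\mathcal{O}}(\sqrt{|\M|n})$ (Theorem~\ref{thm:main}).
\item The rate persists when both sides use integer dwell times. For generic plants it also persists when both sides pay realized costs (Corollary~\ref{cor:steps}).
\item If only the learner pays realized costs, linear regret can be unavoidable (Proposition~\ref{prop:false}).
\end{itemize}
SFSA leaves its regularization parameter to the user, subject to a lower bound. We take it larger than that bound by a polylogarithmic factor, and we make no claim for smaller values.

The closest subsequent work is that of Chekan, Etesami and Langbort \cite{CEL}. They modify the algorithm, add exploration noise, and obtain regret $\tilde{\mathcal{O}}(|\M|^{1/4}n^{3/4}+n_m)$, where $n_m$ counts the so-called malignant switches. Their initialization also differs, so the bounds are not directly comparable.

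Technically, the analysis in \cite{CL} follows the optimistic method of \cite{AS,CKM}. It combines confidence ellipsoids, a perturbation lemma, strong stability, a six-term regret decomposition and a log-determinant potential. We replace these with a Lipschitz bound for the SDP and one self-bounding inequality for its error. Optimism is never used. Several ingredients are known. The relaxed SDP and the use of complementary slackness are due to Cohen, Koren and Mansour \cite{CKM}. Splitting the regressor along the graph of a feedback gain is the idea behind the two-scale estimate of Simchowitz and Foster \cite{SF}. The quadratic cost of a gain error is used in \cite{MTR}, and the martingale inequality comes from \cite{BT,PKL}. We prove what we need from these works, and assume only the Riccati equation, SDP duality and the maximal inequality for nonnegative supermartingales.

\textbf{Paper Structure.} Section~\ref{sec:problem} states the problem, Section~\ref{sec:known} describes the benchmark, and Section~\ref{sec:alg} recalls SFSA. Section~\ref{sec:results} gives the guarantees, which are proved in the Appendix.

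\textbf{Notations.} We write $\|\cdot\|$ for the spectral norm, $A\bullet B=\tr(A^\top B)$, and $(A;B)$ for $A$ stacked on $B$. The extreme eigenvalues of $P$ are $\underline\lambda(P)$ and $\overline\lambda(P)$, and $\kappa(P)=\overline\lambda(P)/\underline\lambda(P)$. The symbol $\tilde{\mathcal{O}}$ hides logarithmic factors.

\section{Problem Statement and Formulation}\label{sec:problem}

The plant has state $x_t\in\mathbb{R}^d$, input $u_t\in\mathbb{R}^m$ and a finite set of modes $\M$. When the active mode is $\sigma(t)=i$, the dynamics and cost are
\begin{equation*}
x_{t+1}=\Theta_*^{i\top}z_t+\omega_{t+1},\qquad c_t=z_t^\top G^iz_t,\qquad z_t=(x_t;u_t).
\end{equation*}
Here $\Theta_*^i=(A_*^i,B_*^i)^\top$ is unknown and $G^i=\diag(Q^i,R^i)$ is known. The assumptions are those of \cite{CL}.

\begin{assumption}\label{as:noise}
The noise is adapted to a filtration $(\F_t)$. Conditionally on $\F_t$, the vector $\omega_{t+1}$ has mean zero, covariance $\bar\sigma^2I\succ0$ and $\sigma_\omega$-sub-Gaussian coordinates.
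\end{assumption}

\begin{assumption}\label{as:bounds}
Each mode has a known stabilizing gain. For known positive constants and all $i$, we have $\alpha_0I\preceq G^i\preceq\alpha_1I$ and $\|\Theta_*^i\|\le\vartheta$, and the optimal average cost satisfies $J_*^i\le\nu$.
\end{assumption}

An arbitrary fixed sequence $\mathcal{I}=(i_0,\dots,i_n)$, with $i_{k+1}\ne i_k$, is revealed online. Epoch $k<n$ consists of the times $T_k\le t<T_{k+1}$ and is spent in mode $i_k$, with $T_0=0$. At time $T_k$ the controller learns $i_{k+1}$, and chooses a gain and the length of the epoch. A parameter $\bar\alpha\in(0,1)$ specifies the desired contraction of the squared state norm over an epoch.

Fix $\delta\in(0,1)$ and put $\ell=\ln(3n/\delta)\ge1$. A \emph{constant} depends only on $d,m,\alpha_0,\alpha_1,\vartheta,\nu,\bar\sigma,\sigma_\omega,\bar\alpha$ and $\|x_0\|$. The letter $C$ denotes a constant that may change from line to line. We omit the mode index when only one mode is involved.

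\section{Solution for Known Modes}\label{sec:known}

For a gain $K$, put $L=(I;K)$ and let $F=\Theta_*^\top L$ be the closed-loop matrix. Let $J(K)$ be its stationary average cost. Let $P_*$ and $K_*$ be the Riccati solution and gain, with corresponding $L_*$ and $F_*$, and put
\begin{equation*}
H_*=L_*^\top GL_*,\qquad S_*=G+\Theta_*P_*\Theta_*^\top-\diag(P_*,0).
\end{equation*}
Then $J_*=\bar\sigma^2\tr P_*$, and the Riccati equation says that
\begin{equation}\label{eq:riccati}
z^\top S_*z=v^\top(R+B_*^\top P_*B_*)v\qquad\text{for } z=L_*x+(0;v).
\end{equation}
In particular, $S_*L_*=0$ and $P_*=H_*+F_*^\top P_*F_*$. Since $H_*\succeq\alpha_0(I+K_*^\top K_*)$ and $\tr P_*\le\nu/\bar\sigma^2$, the quantities $\|P_*\|$, $\|K_*\|$ and $\sum_{s\ge0}\|F_*^s\|^2$ are at most $C$.

The dwell time of \cite{CL} is computed from matrices $P,H$ of the current mode and a matrix $P'$ of the next mode:
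\begin{equation}\label{eq:dwell}
a=\ln\frac{\kappa(P)\kappa(P')}{\bar\alpha},\qquad
\eta=\frac{\underline\lambda(H)}{\overline\lambda(P)},\qquad
\theta=\frac{a}{-\ln(1-\eta)},\qquad
\tau=\max\{1,\theta\}.
\end{equation}
We set $\theta=0$ if $\eta\ge1$. As time is discrete, the plant is run for $h=\lfloor\theta\rfloor+1$ steps. This equals $\lceil\tau\rceil$ unless $\theta$ is a positive integer.

The benchmark applies $K_*^{i_k}$ in epoch $k$. Its values $\theta_k^*,\tau_k^*,h_k^*$ are obtained from $(P,H,P')=(P_*^{i_k},H_*^{i_k},P_*^{i_{k+1}})$.

\section{The Algorithm for Unknown Modes}\label{sec:alg}

\subsection{System Identification}

SFSA is given initial estimates with $\|\Theta_0^i-\Theta_*^i\|\le\epsilon_i\le\epsilon$. Suppose that mode $i$ has been active for $N$ steps, and let sums run over those steps. For a regularization parameter $\lambda=\lambda(N)$, the algorithm computes
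\begin{equation}\label{eq:ls}
\begin{gathered}
V=\lambda I+\sum z_tz_t^\top,\qquad \hat\Theta=V^{-1}\Big(\lambda\Theta_0+\sum z_tx_{t+1}^\top\Big),\\
r=\Big(\sigma_\omega\sqrt{2d\ln\tfrac{d\det V}{\delta\det(\lambda I)}}+\sqrt\lambda\,\epsilon_i\Big)^2,\qquad
\mu=r+\vartheta\sqrt{r\|V\|}.
\end{gathered}
\end{equation}
We call $(\hat\Theta,V,\mu)$ the \emph{estimate} of the mode.

\subsection{Primal and Dual Relaxed SDPs}

The estimate defines the dual pair of programs
\begin{align}
&\min_{\Sigma\succeq0}\ G\bullet\Sigma&&\text{s.t.}\quad \Sigma_{xx}\succeq\hat\Theta^\top\Sigma\hat\Theta+\bar\sigma^2I-\mu(\Sigma\bullet V^{-1})I,\label{eq:primal}\\
&\max_{P\succeq0}\ \bar\sigma^2\tr P&&\text{s.t.}\quad S(P):=G+\hat\Theta P\hat\Theta^\top-\diag(P,0)-\mu\tr(P)V^{-1}\succeq0.\label{eq:dual}
\end{align}
From optimal solutions, the algorithm forms
\begin{equation}\label{eq:KH}
K=\Sigma_{ux}\Sigma_{xx}^{-1},\qquad H=L^\top\big(G-2\mu\tr(P)V^{-1}\big)L.
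\end{equation}

\begin{algorithm}
\caption{SFSA \cite{CL}}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,n-1$}
\STATE Receive $i_{k+1}$ and form the estimates \eqref{eq:ls} of modes $i_k$ and $i_{k+1}$.
\STATE Compute $K_k,P,H$ for mode $i_k$ and $P'$ for mode $i_{k+1}$ by \eqref{eq:primal}--\eqref{eq:KH}.
\STATE Compute $\theta_k,\tau_k,h_k$ by \eqref{eq:dwell}, and apply $u_t=K_kx_t$ until $T_{k+1}=T_k+h_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If a step is undefined, any default gain and epoch length may be used. This does not occur on the event considered below.

\subsection{Regret Definition}

Charging both strategies as in \cite[Section~III]{CL} gives
\begin{equation}\label{eq:regret}
R(\mathcal{I})=\sum_{k=0}^{n-1}\tau_kJ^{i_k}(K_k)-\sum_{k=0}^{n-1}\tau_k^*J_*^{i_k}.
\end{equation}
The second sum is the benchmark cost of \cite{CL}. As there, the warm-up that produces $\Theta_0^i$ is not charged.

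\section{Analysis and Guarantees}\label{sec:results}

We measure the \emph{error} of an estimate by
\begin{equation*}
e=\|\hat\Theta-\Theta_*\|+\mu\|V^{-1}L_*\|.
\end{equation*}
The factor $L_*$ is essential. The relaxation $\mu V^{-1}$ need not decay in unexplored directions, but to first order the SDP sees it only on the graph of $K_*$. We call an estimate \emph{accurate} if $e+\mu/\lambda\le\zeta$. Here $\zeta\in(0,1)$ is a constant small enough for the next two lemmas, both of which are deterministic.

\subsection{Stability Analysis}

\begin{lemma}\label{lem:sdp}
For an accurate estimate, both programs have optimal solutions. For any such solutions, $\Sigma_{xx}\succ0$ and
\begin{equation*}
\|P-P_*\|+\|K-K_*\|+\|H-H_*\|\le Ce.
\end{equation*}
\end{lemma}

Let $\Delta_k$ be the sum of the errors of the two estimates used at time $T_k$, and let $F_k=A_*^{i_k}+B_*^{i_k}K_k$.

\begin{lemma}\label{lem:epoch}
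There is a constant $\bar h\ge1$ such that, if both estimates are accurate, then $h_k,h_k^*\le\bar h$ and
\begin{equation*}
|\tau_k-\tau_k^*|\le C\Delta_k,\qquad \|F_k^{h_k}\|^2\le\frac{1+\bar\alpha}{2},\qquad J^{i_k}(K_k)-J_*^{i_k}\le C\Delta_k^2.
\end{equation*}
\end{lemma}

For a sufficiently large constant $C_0\ge1$, we require
\begin{equation}\label{eq:tuning}
\lambda\ge C_0\ell^3\sqrt{N+1}\qquad\text{and}\qquad\lambda\epsilon^2\le1\qquad\text{for }0\le N\le\bar hn.
\end{equation}
Like the initialization in \cite{CL}, this uses $n$ or an upper bound on it. The next theorem is the key estimate.

\begin{theorem}\label{thm:track}
Under Assumptions~\ref{as:noise} and~\ref{as:bounds} and \eqref{eq:tuning}, the following holds on an event $\mathcal{E}$ of probability at least $1-\delta/(2n)$. At every time $T_k$ with $k<n$, the estimate of every mode in $\mathcal{I}$ is accurate and satisfies
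\begin{equation*}
e\le C\Big(\epsilon+\frac{\ell^{3/2}}{\sqrt{N+1}}\Big).
\end{equation*}
\end{theorem}

We may take $\zeta\le\alpha_0\bar\sigma^2/(4\nu)$. Accuracy then gives $\lambda\ge4\nu\mu/(\alpha_0\bar\sigma^2)$, which is the lower bound on $\lambda$ that SFSA prescribes.

\subsection{Regret Bound Analysis}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:bounds} and \eqref{eq:tuning}, with probability at least $1-\delta$,
\begin{equation*}
R(\mathcal{I})\le C\big(\ell^{3/2}\sqrt{|\M|n}+n\epsilon\big).
\end{equation*}
In particular, $R(\mathcal{I})=\tilde{\mathcal{O}}(\sqrt{|\M|n})$ when $\epsilon=\mathcal{O}(n^{-1/2})$.
\end{theorem}

The initialization in \cite{CL} requires $\epsilon\lambda<1$ for the largest regularization parameter, which is at least of order $\sqrt n$. Thus $\epsilon=\mathcal{O}(n^{-1/2})$ there, and Theorem~\ref{thm:main} gives the stated rate with a better dependence on $|\M|$. At this accuracy, the work lies in showing that the updates and the relaxation do not spoil the initial estimate.

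A warm-up of length $\tilde{\mathcal{O}}(\sqrt n)$, as quoted in \cite{CL}, is shown in \cite{CKM} to give only accuracy of the type $\lambda\epsilon^2\le1$. The term $n\epsilon$ can then be of order $n^{3/4}$, up to logarithms. Part (a) below keeps the square-root rate in this case too, for the integer dwell times that the plant executes.

\begin{corollary}\label{cor:steps}
Under the same hypotheses there is a number $C'$, which may also depend on the plant but not on $n$, $\delta$ or $\mathcal{I}$, such that the following hold.

(a) On $\mathcal{E}$,
\begin{equation*}
\sum_{k<n}\big(h_kJ^{i_k}(K_k)-h_k^*J_*^{i_k}\big)\le C'\big(|\M|\ell^4+n\epsilon^2\big)\le C'\big(|\M|\ell^4+\sqrt n\big).
\end{equation*}

(b) Suppose that no $\theta_k^*$ is a positive integer. Let $\mathcal{C}_*$ be the expected sum of the stage costs of the benchmark, run from $x_0$ with epoch lengths $h_k^*$. Then
\begin{equation*}
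\E\Big[\sum_{t<T_n}c_t\,\Big|\,\mathcal{E}\Big]-\mathcal{C}_*\le C'\ell\big(\ell^{3/2}\sqrt{|\M|n}+n\epsilon\big).
\end{equation*}
\end{corollary}

In part (b), $\mathcal{C}_*$ cannot be replaced by the stationary benchmark, because each switch causes a transient that learning does not remove.

\begin{proposition}\label{prop:false}
There is a scalar two-mode plant satisfying Assumptions~\ref{as:noise} and~\ref{as:bounds} with the following property. Let the modes alternate and let $n$ be even. For every controller that fixes the length of each epoch at its start, and every event $\mathcal{G}$ of probability at least $0.99$,
\begin{equation*}
\E\Big[1_{\mathcal{G}}\sum_{t<T_n}c_t\Big]-\sum_{k<n}\tau_k^*J_*^{i_k}\ge\frac n6.
\end{equation*}
\end{proposition}

\section{Conclusion}

With a polylogarithmic margin in its regularization parameter, SFSA tracks the Riccati solution of each mode. Its regret bound then follows from Lipschitz continuity of the dwell time and the cost, provided that the learner and the benchmark are charged alike. It remains to be seen whether the same tracking estimate holds for the smallest regularization parameter allowed in \cite{CL}.

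\appendices
\section{Further Analysis}

We choose $\zeta$ first and $C_0$ last. No constant $C$ depends on either choice.

\subsection{Stability and Dwell Time}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sdp}}]
For $P\succeq0$, put $D=P-P_*$ and $E=\mu\tr(P)V^{-1}+\Theta_*P\Theta_*^\top-\hat\Theta P\hat\Theta^\top$. Since $V\succeq\lambda I$, we have
\begin{equation}\label{eq:slack}
S(P)=S_*+\Theta_*D\Theta_*^\top-\diag(D,0)-E,\qquad \|E\|\le C\zeta\|P\|,\qquad\|EL_*\|\le Ce\|P\|.
\end{equation}

\emph{The dual solution.} If $P$ is feasible, then $L_*^\top S(P)L_*\succeq0$, which gives $D\preceq F_*^\top DF_*+Ce\|P\|I$. Iterating yields $D\preceq Ce\|P\|I$. For small $\zeta$ this implies $\|P\|\le2\|P_*\|$ and $D\preceq CeI$. The feasible set is therefore compact. It contains $0$, so a maximizer exists.

Next apply \eqref{eq:riccati} and \eqref{eq:slack} with $P=P_*$. For $z=L_*x+(0;v)$,
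\begin{equation*}
z^\top S(P_*)z\ge(\alpha_0-C\zeta)\|v\|^2-Ce\|z\|^2\ge-Ce\|z\|^2.
\end{equation*}
Hence $S((1-s)P_*)=sG+(1-s)S(P_*)\succeq0$ for $s=Ce/\alpha_0\le1$. Thus $(1-s)P_*$ is feasible, and every maximizer has $\tr D\ge-Ce$. Together with $D\preceq CeI$, this gives $\|D\|\le Ce$.

\emph{The gain.} If an SDP is strictly feasible and has a finite value, then its dual attains the same value \cite{VB}. A small multiple of $I$ is strictly feasible for \eqref{eq:dual}, so \eqref{eq:primal} has a minimizer. Every optimal pair satisfies $G\bullet\Sigma=\bar\sigma^2\tr P$ and the complementary slackness condition $S(P)\Sigma=0$.

The first relation gives $\tr\Sigma\le C$, so the constraint in \eqref{eq:primal} gives $\Sigma_{xx}\succeq(\bar\sigma^2-C\zeta)I\succ0$. Since $L=\Sigma\,(I;0)\,\Sigma_{xx}^{-1}$, the second gives $S(P)L=0$. The last $m$ rows of this equation are
\begin{equation*}
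S(P)_{uu}(K-K_*)=-[S(P)L_*]_u.
\end{equation*}
Here $S(P)_{uu}\succeq(\alpha_0-C\zeta)I$ by \eqref{eq:dual}, and $\|S(P)L_*\|\le Ce$ by \eqref{eq:slack}. Thus $\|K-K_*\|\le Ce$. Finally, $\mu\|V^{-1}L\|\le e+\zeta\|K-K_*\|\le Ce$, so \eqref{eq:KH} gives $\|H-H_*\|\le Ce$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:epoch}}]
We drop the index $k$ and note that $\Delta\le2\zeta$. By Lemma~\ref{lem:sdp}, the eigenvalues of $P,P',H$ lie in $[\alpha_0/2,C]$. Hence $a$ and $\eta$ are within $C\Delta$ of their true values. Both the estimated and the true values satisfy $0<a\le a_0$ and $\eta\ge1/C$, for a constant $a_0$.

If $\eta\ge1-\exp(-a_0)$, then $\tau=1$. So $\tau$ is unchanged when $\eta$ is truncated at $1-\exp(-a_0)$, and on the remaining range it is a bounded Lipschitz function of $(a,\eta)$. This gives $|\tau-\tau^*|\le C\Delta$ and $h,h^*\le\bar h$.

Write $y_+=\max\{y,0\}$. From $F_*^\top P_*F_*=P_*-H_*$, Lemma~\ref{lem:sdp} and $H\succeq\eta P$, we get
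\begin{equation*}
F^\top PF\preceq P-H+C\Delta I\preceq\big((1-\eta)_++C\Delta\big)P.
\end{equation*}
Since $h>\theta$, we have $\kappa(P)(1-\eta)_+^h\le\bar\alpha$. As $h\le\bar h$, it follows that
\begin{equation*}
\|F^h\|^2\le\kappa(P)\big((1-\eta)_++C\Delta\big)^h\le\bar\alpha+C\Delta\le(1+\bar\alpha)/2.
\end{equation*}

Since also $\|F\|\le C$, the stationary covariance $\Gamma=\bar\sigma^2\sum_{s\ge0}F^s(F^s)^\top$ has norm at most $C$. Take the inner product of $\Gamma$ with $L^\top S_*L=L^\top GL+F^\top P_*F-P_*$. By \eqref{eq:riccati},
\begin{equation*}
J(K)-J_*=\Gamma\bullet(L^\top S_*L)\le C\|K-K_*\|^2\le C\Delta^2.\qedhere
\end{equation*}
\end{proof}

\subsection{Estimation Error}

We use one concentration inequality, and include its proof.

\begin{lemma}[\cite{BT,PKL}]\label{lem:mart}
Let $\xi_t$ be real and $\F_t$-measurable, with zero mean and finite variance conditionally on $\F_{t-1}$. Put $Y_t=\sum_{s=1}^t\xi_s$ and $q_t=1+\sum_{s=1}^t(\xi_s^2+\E[\xi_s^2|\F_{s-1}])$. For $p\in(0,1)$, with probability at least $1-p$, we have $Y_t^2\le q_t\ln(q_t/p^2)$ for all $t$.
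\end{lemma}

\begin{proof}
For all real $y$, $\exp(y-y^2/2)\le1+y+y^2/2$. Hence $\exp(\gamma Y_t-\gamma^2(q_t-1)/2)$ is a supermartingale for every real $\gamma$. Averaging over a standard Gaussian $\gamma$ gives the nonnegative supermartingale $q_t^{-1/2}\exp(Y_t^2/(2q_t))$, which starts at $1$. The probability that it ever exceeds $1/p$ is at most $p$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:track}}]
Put $v_t=u_t-K_*^{\sigma(t)}x_t$. Let $\chi_t^i$ be the indicator that $t<T_n$ and $\sigma(t)=i$. It is $\F_{t-1}$-measurable, because the length of an epoch and the next mode are known when the epoch starts. Lemma~\ref{lem:mart} therefore applies to each entry of
\begin{equation*}
\chi_{t-1}^i\,x_{t-1}\omega_t^\top,\qquad\chi_{t-1}^i\,v_{t-1}\omega_t^\top,\qquad\chi_t^i\big(x_tx_t^\top-\E[x_tx_t^\top|\F_{t-1}]\big).
\end{equation*}
Let $\mathcal{E}$ be the event that its conclusion holds, with $p=\delta/(Cn^2)$, for all these entries and all modes in $\mathcal{I}$, and that $\|\omega_t\|^2\le C\ell$ for $t\le\bar hn$. There are at most $n+1$ such modes. A union bound and the sub-Gaussian tail bound give $\Pr(\mathcal{E})\ge1-\delta/(2n)$.

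We work on $\mathcal{E}$ and use induction on $k$. Suppose that the estimates at $T_0,\dots,T_{k-1}$ were accurate.

\emph{Step 1: bounds on the data.} By Lemma~\ref{lem:epoch}, $T_k\le\bar hn$, and for $j<k$,
\begin{equation*}
\|x_{T_{j+1}}\|\le\sqrt{(1+\bar\alpha)/2}\,\|x_{T_j}\|+C\sqrt\ell.
\end{equation*}
The gains and epoch lengths are bounded, so $\|x_t\|^2\le C\ell$ for $t\le T_k$, and $\|z_t\|^2,\|v_t\|^2\le C\ell$ for $t<T_k$.

Fix a mode, let sums run over the $N$ times before $T_k$ at which it was active, and put $U=\sum\|v_t\|^2\le C\ell N$. In Lemma~\ref{lem:mart}, the first and third sequences have $q\le C\ell^2(N+1)$, and the second has $q\le C\ell(1+U)$. In each case $\ln(q/p^2)\le C\ell$. As $\E[x_tx_t^\top|\F_{t-1}]\succeq\bar\sigma^2I$ for $t\ge1$, we obtain
\begin{equation}\label{eq:data}
\begin{gathered}
\Big\|\sum x_t\omega_{t+1}^\top\Big\|\le C\ell^{3/2}\sqrt{N+1},\qquad
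\Big\|\sum v_t\omega_{t+1}^\top\Big\|\le C\ell\sqrt{1+U},\\
X:=\lambda I+\sum x_tx_t^\top\succeq\big(\lambda+\bar\sigma^2N-C\ell^{3/2}\sqrt{N+1}\big)I\succeq(\lambda/2+\bar\sigma^2N)I.
\end{gathered}
\end{equation}
The last inequality uses \eqref{eq:tuning}. Moreover, $\|V\|\le\lambda+C\ell N$ and $\lambda\epsilon^2\le1$. Hence $r\le C\ell$ and $\mu\le C\ell^{3/2}\sqrt{\lambda+N}$.

\emph{Step 2: the error in terms of $U$.} Substituting $z_t=L_*x_t+(0;v_t)$ in \eqref{eq:ls} gives the two identities
\begin{align*}
V\,(I;0)&=L_*X+\Big(0;\ \sum v_tx_t^\top-\lambda K_*\Big),\\
V(\hat\Theta-\Theta_*)&=\lambda(\Theta_0-\Theta_*)+L_*\sum x_t\omega_{t+1}^\top+\Big(0;\ \sum v_t\omega_{t+1}^\top\Big).
\end{align*}
Multiply the first by $V^{-1}$ on the left and $X^{-1}$ on the right. We have $\|V^{-1}\|\le1/\lambda$, and $\|\sum v_tx_t^\top\|\le C\sqrt{\ell NU}$ by the Cauchy--Schwarz inequality. Therefore
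\begin{equation*}
\|V^{-1}L_*\|\le\frac{C}{\lambda+N}\Big(1+\frac{\sqrt{\ell NU}}{\lambda}\Big).
\end{equation*}
The second identity, \eqref{eq:data} and the bound on $\mu$ now give
\begin{equation}\label{eq:key}
e\le\epsilon+C\ell^{3/2}\sqrt{\lambda+N}\,\|V^{-1}L_*\|+\frac{C\ell\sqrt{1+U}}{\lambda}
\le\epsilon+\frac{C\ell^{3/2}}{\sqrt{\lambda+N}}+\frac{C\ell^2\sqrt{1+U}}{\lambda}.
\end{equation}
By $U\le C\ell N$ and \eqref{eq:tuning}, each term on the right is at most $C/\sqrt{C_0}$, and so is $\mu/\lambda$. For large $C_0$ the estimate is accurate. This completes the induction, and \eqref{eq:key} holds at every $T_k$.

\emph{Step 3: $U$ in terms of the errors.} By \eqref{eq:key} and \eqref{eq:tuning},
\begin{equation}\label{eq:square}
e^2\le3\epsilon^2+\frac{C}{N+1}\Big(\ell^3+\frac{U}{C_0^2\ell^2}\Big).
\end{equation}
Consider an earlier epoch in the same mode, and let $e',N',U'$ be the values at its start. In that epoch $\|v_t\|\le Ce'\|x_t\|$ by Lemma~\ref{lem:sdp}, so it contributes at most $C\ell(e')^2$ to $U$. We have $U'\le U$. The counts $N'$ are distinct and less than $N$, so $\sum1/(N'+1)\le C\ell$. Summing \eqref{eq:square} over these epochs gives
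\begin{equation*}
U\le C\ell N\epsilon^2+C\ell^5+CU/C_0^2.
\end{equation*}
For large $C_0$ the last term is at most $U/2$, and hence $U\le C(\ell N\epsilon^2+\ell^5)$. Substituting this in \eqref{eq:square} yields $e^2\le C(\epsilon^2+\ell^3/(N+1))$.
\end{proof}

\subsection{Regret Bound Analysis}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $s_k$ be the number of indices $j\le k$ with $i_j=i_k$. Every epoch supplies at least one sample. On $\mathcal{E}$, Theorem~\ref{thm:track} therefore gives
\begin{equation}\label{eq:Delta}
\Delta_k\le b_k:=C\big(\epsilon+\ell^{3/2}s_k^{-1/2}+\ell^{3/2}s_{k+1}^{-1/2}\big).
\end{equation}
If mode $i$ occurs $n_i$ times in $\mathcal{I}$, then $\sum_{k=0}^ns_k^{-1/2}\le2\sum_i\sqrt{n_i}\le2\sqrt{|\M|(n+1)}$. By Lemma~\ref{lem:epoch},
\begin{equation*}
R(\mathcal{I})=\sum_{k<n}\Big[\tau_k\big(J^{i_k}(K_k)-J_*^{i_k}\big)+(\tau_k-\tau_k^*)J_*^{i_k}\Big]
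\le C\sum_{k<n}b_k\le C\big(\ell^{3/2}\sqrt{|\M|n}+n\epsilon\big).\qedhere
\end{equation*}
\end{proof}

\subsection{Other Ways of Charging the Cost}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:steps}}]
The function $\theta$ is nonnegative and continuous in $(a,\eta)$ for $a,\eta>0$, and $\theta_k^*<h_k^*$. There are finitely many pairs of modes. So there is a $g>0$, depending on the plant, such that for accurate estimates $\Delta_k\le g$ implies $h_k\le h_k^*$. Under the hypothesis of (b), we may choose $g$ so that it implies $h_k=h_k^*$.

(a) We have $h_k-h_k^*\le\bar h\Delta_k^2/g^2$. By Lemma~\ref{lem:epoch}, the $k$th summand is then at most $C'\Delta_k^2$. Now use \eqref{eq:Delta} and $\sum_k1/s_k\le C|\M|\ell$. Finally, \eqref{eq:tuning} with $N=n$ gives $\epsilon^2\le n^{-1/2}$.

(b) We use the performance-difference argument of \cite{KL}. Let $\mathcal{V}_k(x)=x^\top\Pi_kx+\pi_k\ge0$ be the expected remaining cost of the benchmark when it starts epoch $k$ in state $x$. Thus $\mathcal{V}_n=0$ and $\mathcal{V}_0(x_0)=\mathcal{C}_*$. The proof of Lemma~\ref{lem:epoch} with zero error gives $\|(F_*^{i_k})^{h_k^*}\|^2\le\bar\alpha$. Hence $\|\Pi_k\|\le C+\bar\alpha\|\Pi_{k+1}\|$, so $\|\Pi_k\|\le C$ and $\mathcal{C}_*\le Cn$.

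Suppose that epoch $k$ is run from $x$ with gain $K$ and length $h\le\bar h$. The expectation of its cost plus $\mathcal{V}_{k+1}$ at its end has the form $x^\top\Phi(K,h)x+\phi(K,h)+\pi_{k+1}$. Here $\Phi$ and $\phi$ are polynomials in $K$ of bounded degree and with bounded coefficients. At $(K_*^{i_k},h_k^*)$ this expression equals $\mathcal{V}_k(x)$.

Let $\mathcal{E}_k\in\F_{T_k}$ be the event that the inequalities defining $\mathcal{E}$ hold up to time $T_k$. The bounds at $T_k$ in the proof of Theorem~\ref{thm:track} use only $\mathcal{E}_k$. On this event, therefore,
\begin{equation*}
\E\Big[\sum_{t=T_k}^{T_{k+1}-1}c_t+\mathcal{V}_{k+1}(x_{T_{k+1}})\,\Big|\,\F_{T_k}\Big]-\mathcal{V}_k(x_{T_k})
\le C(1+\|x_{T_k}\|^2)\big(\Delta_k+1_{\{h_k\ne h_k^*\}}\big)\le C'\ell b_k.
\end{equation*}
Multiply by $1_{\mathcal{E}_k}$, take expectations and sum over $k$. Since $\mathcal{E}\subseteq\mathcal{E}_{k+1}\subseteq\mathcal{E}_k$ and $c_t,\mathcal{V}_k\ge0$, telescoping gives
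\begin{equation*}
\E\Big[1_{\mathcal{E}}\sum_{t<T_n}c_t\Big]\le\mathcal{C}_*+C'\ell\sum_{k<n}b_k.
\end{equation*}
The claim follows from $1/\Pr(\mathcal{E})\le1+1/n$ and $\mathcal{C}_*\le Cn$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:false}}]
Let the noise consist of independent uniform signs. Take $x_0=1$, $i_0=1$, $\bar\alpha=1/2$, $B_*^i=0$, $R^i=1$, and
\begin{equation*}
(A_*^1,Q^1)=(1/2,\,1),\qquad(A_*^2,Q^2)=(1/10,\,10).
\end{equation*}
Then $J_*^1=4/3$ and $J_*^2=1000/99$. The two values of $\theta^*$ are $\ln2/\ln4$ and $\ln2/\ln100$, so $\tau_k^*=h_k^*=1$. The benchmark is thus charged less than $11.44$ for each pair of epochs.

Under any controller $|x_t|\le2$, so each epoch in mode $1$ starts with $x_t^2\ge0.8^2=0.64$. Its last state is either this first state or contains fresh noise of variance $1$. In both cases its second moment, conditionally on the start of the epoch, is at least $0.64$. The first state of the next epoch then has second moment at least $1+0.64/4=1.16$.

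The state costs at the first steps of these two epochs therefore have expected sum at least $0.64+11.6=12.24$. Their sum never exceeds $44$, so restricting to $\mathcal{G}$ lowers its expectation by at most $0.44$. Each of the $n/2$ pairs contributes at least $12.24-0.44-11.44=0.36$, and the total is at least $n/6$.
\end{proof}

\end{document}
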